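# Hidden Convexity of Fully Adaptive Flow Control in Queueing Networks

Claude

*Autonomous unpublished manuscript*

Bandi and Loke control a queueing network by constraining exponential disutilities of its congestion. Their quasi-convex formulations fix all pushes and routing proportions in advance. We show that convexity also holds for the fully adaptive problem. We consider discrete-time, finite-horizon, fully observed networks with independent indivisible jobs, general service distributions and hard capacities, in which queued jobs may always be left waiting. For a convex piecewise-linear cost, the least entropic risk over all adaptive policies lies within a constant of a convex piecewise-linear function of the initial state, capacities, arrival volumes and targets. The constant depends on none of these four quantities, and no non-degeneracy condition is needed. Our bound on it is exponential in the horizon. With at most $N$ jobs, a second bound is polynomial in the size of the model and in $\log N$. The convex function is built from trees of capacity prices, which also yield a policy attaining the bound. Among disutilities $\exp(Nh(\cdot/N))$ with $h$ nondecreasing and Lipschitz, approximate convexity holds for all such networks exactly when $h$ is convex. Evaluating the convex limit is PSPACE-hard. For appointment booking at one many-server station with general service times and mild risk aversion, we obtain an approximation algorithm that is polynomial in the horizon and the risk parameter.

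*Key words*: Optimal control, Queueing networks, Entropic risk, Weakly coupled dynamic programs, Convex optimization

## 1. Introduction

Dynamic programming has long described how the manager of a queueing network should react to what she sees. Its state space grows with the number of jobs, and its value function is in general not convex. One reason is that decisions create randomness. Starting $u$ services injects noise of order $\sqrt u$, which is concave in $u$. Fluid models restore convexity by discarding this noise.

The Pipeline Queue, or P-Queue, of Bandi and Loke (2018) keeps the noise. It records how long each job has been at its node, and it judges a random cost $Z$ by its entropic risk
$$\rho_k(Z)=k\log\mathbb E\,e^{Z/k},\qquad k>0 .$$
The decisions are fixed at time zero, and the comparison with the adaptive optimum is numerical. This leaves open whether the convexity belongs to the control problem or only to the restricted class of policies.

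### 1.1. Optimal Control Problems

Consider a hospital that assigns waiting patients to wards after seeing each day's discharges, and that can never exceed its number of beds. We study two problems over all history-dependent policies.

**(A1)** Minimize the entropic risk of a convex cost of the whole trajectory.

**(A2)** Meet a list of constraints $\rho_k(g_j)\le0$, where each $g_j$ is affine in the trajectory. By Markov's inequality, these give $\mathbb P(g_j>\phi)\le e^{-\phi/k}$.

Problem A2 is the adaptive version of the P-Queue model. Three streams of work are closest.

**Risk-Sensitive Network Control** The exponential criterion for Markov decision processes goes back to Howard and Matheson (1972). Atar et al. (2003) characterize its large-buffer limit in Markovian networks by a differential game, and Atar et al. (2004) solve the tandem case. Atar and Biswas (2014) and Biswas (2014) treat a single station at the moderate deviation scale. Dupuis et al. (2019) treat large populations of agents. These papers work in continuous time and identify the leading order of the value. Al Ahdab and Leth (2026) study risk-sensitive control of systems on positive cones.

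**Weakly Coupled Dynamic Programs** For expected cost, pricing the shared resources gives a linear programming bound (Adelman and Mersereau 2008). With $N$ jobs its error is $O(\sqrt N)$ (Brown and Smith 2020). The error is bounded under a non-degeneracy condition, and can be of order $\sqrt N$ without one (Zhang and Frazier 2021, Gast et al. 2024). Yan et al. (2024) handle degenerate instances with a unique fluid solution through a Gaussian stochastic program.

**Pipeline Models** Bandi and Loke use the fact that the exponential of a linear function of the job counts keeps its form under conditional expectation. Jaillet et al. (2022) call this *pipeline invariance*. Our Lemma 1 is their identity.

We are not aware of an earlier convexity theorem or bounded-error approximation for A1 or A2 in general networks.

### 1.2. Our Approach: Price Trees

Pipeline invariance applies to one affine function at a time. We carry a family of affine functions backwards through the Bellman recursion. Taking the expectation of their maximum loses only the logarithm of their number. Minimizing over the decision produces a new family by linear programming duality. The dual feasible region does not involve the volumes, so the loss does not grow with them.

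Representing value functions by cuts is classical (Pereira and Pinto 1991, Fleming and McEneaney 2000). The point here is that cuts survive noise whose law depends on the decision. Each cut is a branching tree of capacity prices, evaluated from the viewpoint of a single job.

### 1.3. Contributions and Structure of Paper

1. ***Convexity and bounded regret*:** The optimal value of A1 is convex up to an error that is independent of the volumes for piecewise-linear costs, and logarithmic for Lipschitz convex costs (Theorem 1). The data for which A2 is feasible lie between two translates of a polyhedral cone (Corollary 1).
2. ***Scope*:** The error must grow linearly in $k$, and the result fails for expected cost (Proposition 1). Bandi and Loke ask whether other disutilities would work. Proposition 2 answers this at the large deviation scale.
3. ***Tractability*:** The convex limit is PSPACE-hard to evaluate, already with two queues and one station (Theorem 2). For booking appointments at a many-server station, convexity combines with supermodularity to give an algorithm (Theorem 3).

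The model is in §2 and the main theorem in §3. We examine its scope in §4 and computation in §5, and conclude in §6.

**Notation:** We write $u_{<t}=(u_0,\dots,u_{t-1})$, and similarly $u_{\le t}$. Conditional entropic risk is $\rho_k(Z\mid\mathcal F)=k\log\mathbb E[e^{Z/k}\mid\mathcal F]$. It is monotone and has the tower property. We use repeatedly that
$$\max_{i\le r}\rho_k(Z_i)\ \le\ \rho_k\Big(\max_{i\le r}Z_i\Big)\ \le\ \max_{i\le r}\rho_k(Z_i)+k\log r. \tag{1}$$

## 2. The Adaptive Pipeline Framework

### 2.1. Model Primitives

There are periods $t=0,\dots,T-1$, a set $\mathcal S$ of $n$ job states, a set $\mathcal E$ of $d$ moves, and $m$ resources. Move $e$ is available in one state $o(e)$, and every state has at least one move. Column $e$ of a nonnegative $m\times d$ matrix $B$ lists the resources that the move uses.

Let $X_t\in\mathbb Z_+^{\mathcal S}$ count the jobs in each state, with $X_0=x$. Having seen the history, the controller chooses $U_t\in\mathbb Z_+^{\mathcal E}$ in the polytope $\mathcal U_t(X_t)$, where
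$$\mathcal U_t(x)=\Big\{u\ge0:\ \sum_{e:\,o(e)=s}u(e)=x(s)\ \ \forall s,\quad Bu\le\kappa_t\Big\}.$$
A job making move $e$ goes to state $s$ with probability $P_t(e,s)$. The resulting counts, plus a vector $A_{t+1}$ of arrivals, form $X_{t+1}$. Policies may be randomized. We let $\mathcal F_t$ contain the policy's random seed and the history up to and including $U_t$.

ASSUMPTION 1 **(Independence).** *Given $\mathcal F_t$, the jobs move independently of one another and of $A_{t+1}$. The vector $A_{t+1}$ is independent of $\mathcal F_t$. For every $\theta\in\mathbb R^{\mathcal S}$,*
$$\Lambda_t(\theta):=\rho_k(\theta\cdot A_t)=\sum_i\lambda_{ti}\Lambda_{ti}(\theta),$$
*where the sum is finite, the $\Lambda_{ti}$ are fixed finite functions, and the $\lambda_{ti}$ are arrival volumes.*

A volume may be a Poisson rate or a number of independent, identically distributed sources. Any arrival law with all exponential moments is allowed, with volume one.

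ASSUMPTION 2 **(Parking).** *There is a set $\mathcal S^\circ$ containing every state that has more than one move. Each state in $\mathcal S^\circ$ has a designated parking move, which uses no resources and leads only to $\mathcal S^\circ$.*

### 2.2. P-Queues as a Special Case

Let a state be a node together with the time spent there, and add an absorbing exit. A queued job may wait or be pushed into a compatible server. A job in service continues or, where the network has a decision edge, returns to a queue. Pushing and continuing use one unit of the station. The job then completes with the hazard rate for its age and is routed to a queue or to the exit.

Waiting and returning to a queue serve as parking moves. Only finitely many ages occur, so service distributions on the positive integers are arbitrary. Multiple classes, feedback, abandonment, non-preemptive service and time-varying data are all covered. So are finite-horizon restless bandits with budget inequalities and a passive action that uses no budget.

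### 2.3. Costs

The cost of a trajectory is
$$F(u)=\max_{j\in\mathcal J}g_j(u),\qquad g_j(u)=\sum_{t<T}a_{jt}\cdot u_t-b_j,\qquad\sum_{t<T}\|a_{jt}\|_\infty\le L. \tag{2}$$
The set $\mathcal J$ may be infinite, provided that the maximum is attained. We write $J=|\mathcal J|$. Every Lipschitz convex function has this form.

Since $U_t$ determines $X_t$ linearly, the queue length, waiting time and soft capacity constraints of Bandi and Loke are of the form $g_j$. Their severity weights are absorbed into $a_j$ and $b_j$.

We call $z=(x,\kappa,\lambda,b)$ the *data*. The data are *admissible* if a feasible decision exists at every history reachable by feasible decisions. In §2.2 this holds, for example, when arrivals join queues, the initial occupancy fits, and capacities do not decrease. The optimal value of A1 is
$$V(z)=\inf_{\text{policies}}\rho_k\big(F(U_0,\dots,U_{T-1})\big).$$

## 3. The Adaptive Control Problem and Its Convex Formulation

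### 3.1. Price Trees

DEFINITION 1. A *price tree* of stage $t$ carries an affine function
$$\ell(u_{<t},x)=\sum_{\tau<t}\alpha_\tau\cdot u_\tau+\theta\cdot x+\beta .$$
A tree of stage $T$ is an index $j\in\mathcal J$, with $\alpha_\tau=a_{j\tau}$, $\theta=0$ and $\beta=-b_j$. A tree of stage $t<T$ consists of finitely many trees $i$ of stage $t+1$, weights $w_i\ge0$ summing to one, and a price vector $y\in\mathbb R_+^m$. Put
$$c^i(e)=\alpha^i_t(e)+k\log\sum_sP_t(e,s)e^{\theta^i(s)/k},\qquad I(e)=\sum_iw_ic^i(e)+(B^\top y)(e). \tag{3}$$
The coefficients of the tree are
$$\theta(s)=\min_{e:\,o(e)=s}I(e),\qquad\alpha_\tau=\sum_iw_i\alpha^i_\tau,\qquad\beta=\sum_iw_i\big(\beta^i+\Lambda_{t+1}(\theta^i)\big)-y\cdot\kappa_t. \tag{4}$$

Thus $\theta(s)$ is the risk-adjusted cost of a single job that pays for the resources it uses. The coefficients $\alpha$ and $\theta$ do not depend on the data, and $\beta$ is linear in them. A tree of stage $0$ therefore defines a linear function $\ell(z)$. Let $\overline V(z)$ be the supremum of these functions. It is convex and positively homogeneous.

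### 3.2. Hidden Convexity

THEOREM 1. *Under Assumptions 1 and 2, the following hold for every $k>0$ and all admissible data $z$.*

*i. $\overline V(z)\le V(z)$.*

*ii. Suppose that $J$ is finite. There is a finite set $\mathcal C_0$ of price trees, not depending on $z$, such that $\widehat V(z)=\max_{\ell\in\mathcal C_0}\ell(z)$ satisfies*
$$\widehat V(z)\le V(z)\le\widehat V(z)+\Delta,\qquad\Delta=2LdT+k(d+1)^T\log(J+m+d).$$
*The upper bound is met by a policy that in each period solves a linear program, of size independent of $z$, and rounds the solution.*

*iii. For arbitrary $\mathcal J$, if the initial jobs and arrivals number at most $N$ in total, then*
$$V(z)\le\overline V(z)+2LdT+knT\log(N+1).$$

In particular, $V(Nz)=N\widehat V(z)+O(1)$ along admissible multiples of $z$. The error is $O(1+k)$ uniformly in $k$, whereas the effect of noise on $V$ can be of order $N/k$ (§4.1). For a fixed network and horizon, the theorem is thus informative throughout the range $k=o(\sqrt N)$, which covers both large and moderate deviations.

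Call $z$ *attainable at risk level $k$* if some policy has $\rho_k(g_j)\le0$ for all $j$.

**Corollary 1** *In the setting of Theorem 1(ii), if $z$ is attainable then $\widehat V(z)\le k\log J$. If $\widehat V(z)\le-\Delta$, then $z$ is attainable.*

*Proof of Corollary 1.* Apply (1) to $F=\max_jg_j$ and use Theorem 1(ii). □

Raising every target $b_j$ by $\delta$ lowers $\widehat V$ by $\delta$. Among admissible data, the attainable set therefore lies between two translates of the polyhedral cone $\{\widehat V\le0\}$.

This makes capacity planning with adaptive recourse a linear program. Minimize a linear capacity cost over a polyhedron of admissible plans, subject to $\widehat V\le k\log J$. The solution costs no more than any plan in the polyhedron that can attain the targets. It attains them once they are raised by the constant $\Delta+k\log J$.

### 3.3. Proof of Theorem 1

For a tree $i$ of stage $t+1$, define
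$$\tilde\ell^{\,i}(u_{\le t})=\sum_{\tau<t}\alpha^i_\tau\cdot u_\tau+c^i\cdot u_t+\beta^i+\Lambda_{t+1}(\theta^i).$$

LEMMA 1 **(Pipeline invariance).** *Under every policy,* $\rho_k\big(\ell^i(U_{\le t},X_{t+1})\mid\mathcal F_t\big)=\tilde\ell^{\,i}(U_{\le t})$.

*Proof.* By Assumption 1,
$$\mathbb E\big[e^{\theta^i\cdot X_{t+1}/k}\mid\mathcal F_t\big]=e^{\Lambda_{t+1}(\theta^i)/k}\prod_e\Big(\sum_sP_t(e,s)e^{\theta^i(s)/k}\Big)^{U_t(e)} .$$
The other terms of $\ell^i$ are $\mathcal F_t$-measurable. □

LEMMA 2 **(Lower bound).** *Fix a policy and let $W_t=\rho_k(F\mid\mathcal F_t)$, with $W_T=F$. Then $W_t\ge\ell(U_{<t},X_t)$ for every tree of stage $t$.*

*Proof.* For $t=T$ this is (2). For $t<T$, the tower property, backward induction and Lemma 1 give $W_t\ge\tilde\ell^{\,i}(U_{\le t})$ for each branch $i$. Since $y\ge0$ and $U_t\in\mathcal U_t(X_t)$,
$$\sum_iw_ic^i\cdot U_t\ \ge\ I\cdot U_t-y\cdot\kappa_t\ \ge\ \theta\cdot X_t-y\cdot\kappa_t .$$
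Hence $W_t\ge\sum_iw_i\tilde\ell^{\,i}(U_{\le t})\ge\ell(U_{<t},X_t)$. □

LEMMA 3 **(Finitely many trees).** *Let $J$ be finite. There are finite sets $\mathcal C_t$ of trees of stage $t$, independent of $z$ and with $\mathcal C_T=\mathcal J$, such that*
$$\min_{u_t\in\mathcal U_t(x)}\ \max_{i\in\mathcal C_{t+1}}\tilde\ell^{\,i}(u_{\le t})=\max_{\ell\in\mathcal C_t}\ell(u_{<t},x) \tag{5}$$
*whenever $\mathcal U_t(x)$ is nonempty. Moreover, $\sum_{t=1}^T\log|\mathcal C_t|\le(d+1)^T\log(J+m+d)$.*

*Proof.* Suppose that $\mathcal C_{t+1}$ has been built and has $K$ members. The left side of (5) is a feasible linear program with finite value. Its dual maximizes
$$\sum_iw_i\Big(\sum_{\tau<t}\alpha^i_\tau\cdot u_\tau+\beta^i+\Lambda_{t+1}(\theta^i)\Big)+\theta\cdot x-y\cdot\kappa_t$$
over the polyhedron
$$\mathcal D_t=\Big\{(w,y,\theta):\ w,y\ge0,\ \ \sum_iw_i=1,\ \ \theta(o(e))\le\sum_iw_ic^i(e)+(B^\top y)(e)\ \ \forall e\Big\}.$$
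This polyhedron depends on neither the data nor the history. It contains no line, so the optimum is attained at a vertex.

At a vertex, $\theta(s)$ equals the minimum in (4), since otherwise it could be perturbed in both directions. Each vertex therefore defines a price tree whose affine function is the dual objective. Let $\mathcal C_t$ be the set of these trees. This proves (5).

The polyhedron has $K+m+n$ variables, one equation and $K+m+d$ inequalities. A vertex is determined by $K+m+n-1$ tight inequalities, and hence by the remaining $d-n+1\le d$. So $|\mathcal C_t|\le(K+m+d)^d$, and
$$|\mathcal C_t|+m+d\le(K+m+d)^{d+1}.$$
By induction, $\log|\mathcal C_t|\le(d+1)^{T-t}\log(J+m+d)$. Summing over $t$ completes the proof. □

The prices in a tree can be large. The next lemma shows that they do not enter the rounding error.

LEMMA 4 **(Rounding).** *Every tree has $\theta\ge-L$ on $\mathcal S$ and $\theta\le L$ on $\mathcal S^\circ$. If $x$ is integral and $u\in\mathcal U_t(x)$, there is an integral $u'\in\mathcal U_t(x)$ with $c^i\cdot u'\le c^i\cdot u+2Ld$ for all trees $i$ of stage $t+1$.*

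*Proof.* Multiplying weights along branches gives each tree a probability distribution $\omega$ on $\mathcal J$, and $\alpha_\tau=\sum_j\omega_ja_{j\tau}$. Put
$$L_t(\omega)=\sum_j\omega_j\sum_{\tau\ge t}\|a_{j\tau}\|_\infty\le L .$$
We claim that a tree of stage $t$ has $\theta\ge-L_t(\omega)$ everywhere and $\theta\le L_t(\omega)$ on $\mathcal S^\circ$. This is clear at stage $T$. If it holds for the branches, then (3) and Assumption 2 give
$$c^i(e)\ge-L_t(\omega^i)\ \text{ for all }e,\qquad c^i(e)\le L_t(\omega^i)\ \text{ for parking moves }e. \tag{6}$$
Now $B^\top y$ is nonnegative and vanishes on parking moves, and $\omega=\sum_iw_i\omega^i$. The claim follows from (4).

To build $u'$, round down every non-parking move and give the remainder to the parking move of the same state. A state with a single move needs no rounding. Resource use does not increase, so $u'$ is feasible. The total mass transferred is at most $d$. By (6), each transferred unit raises $c^i\cdot u$ by at most $2L$. □

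*Proof of Theorem 1.* Part (i) is Lemma 2 at $t=0$. It also gives the lower bound in (ii).

For the upper bound, let the policy solve (5) at the current history and round by Lemma 4. Admissibility ensures that this is always possible. Put $M_t=\max_{\ell\in\mathcal C_t}\ell(U_{<t},X_t)$, so that $M_0=\widehat V(z)$ and $M_T=F$. By (1) and Lemmas 1, 4 and 3,
$$\rho_k(M_{t+1}\mid\mathcal F_t)\le\max_{i\in\mathcal C_{t+1}}\tilde\ell^{\,i}(U_{\le t})+k\log|\mathcal C_{t+1}|\le M_t+2Ld+k\log|\mathcal C_{t+1}|. \tag{7}$$
The tower property and the count in Lemma 3 give $\rho_k(F)\le\widehat V(z)+\Delta$.

For (iii), there are only finitely many integral trajectories with at most $N$ jobs. Choose a finite subset of $\mathcal J$ that attains the maximum in (2) on all of them, and apply the same construction to it. Given $\mathcal F_t$, the vector $X_{t+1}$ takes at most $(N+1)^n$ values. For each value, keep one tree that attains $M_{t+1}$. Applying (1) to these trees alone replaces $\log|\mathcal C_{t+1}|$ in (7) by $n\log(N+1)$. Finally, $M_0\le\overline V(z)$. □

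REMARK 1. By complementary slackness, the solution of (5) uses in each state only moves of least index $I(e)$, where $I$ belongs to a tree attaining $M_t$. Apart from rounding, the policy therefore follows job-level indices drawn from a finite list that does not depend on the volumes. The linear program selects from the list and splits ties.

## 4. Scope of the Convexity

### 4.1. Adaptivity and Branching Both Matter

Let the controller push $U$ of $N$ waiting jobs. Let $A\sim\mathrm{Bin}(N,1/2)$ jobs arrive elsewhere, and let $F=|U-A|$. For a constant $u$ and $w\in[-1,1]$,
$$\rho_k\big(w(u-A)\big)=w(u-N/2)+kN\log\cosh(w/2k). \tag{8}$$

If $A$ is seen before the push, then $V=0$. Every preset push costs at least $kN\log\cosh(1/2k)$, which is about $N/8k$ for large $k$. Fixing decisions in advance thus loses an amount linear in $N$.

If $A$ is seen after the push, then $V=kN\log\cosh(1/2k)+O(1+k)$. The lower bound comes from a tree with two branches, $w=1$ and $w=-1$, of equal weight. A single multiplier $w$ only gives the minimum of (8) over $u\in[0,N]$, which is at most zero. The usual Lagrangian bound therefore also loses an amount linear in $N$.

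### 4.2. The Size of the Error

**Proposition 1** *There is a fixed uncontrolled network with $J=2$ and $L=1$ in which every convex function $W$ with $W\le V\le W+\delta$ has $\delta\ge\frac k2\log2$. In the same network, the expected cost is at distance $\Omega(\sqrt N)$ from every convex function on populations of at most $N$ jobs.*

*Proof of Proposition 1.* Each of $x$ jobs goes to one of two states with equal probability. Let $S_x$ be the difference of the two counts, and let $F=|S_x|$. Since $2\cosh s-1\le e^{|s|}\le2\cosh s$,
$$V(x)=kx\log\cosh(1/k)+k\log2+o(1)\qquad(x\to\infty).$$
As $V(0)=0$, the difference $V(x)-\frac12\big(V(0)+V(2x)\big)$ tends to $\frac k2\log2$. Convexity of $W$ bounds this difference by $\delta$. For the expected cost, $\mathbb E|S_x|\sim\sqrt{2x/\pi}$, and the same difference has order $\sqrt x$. □

### 4.3. Other Disutilities

With at most $N$ jobs and a linear cost $C$, consider the criterion $\log\mathbb E\exp\big(Nh(C/N)\big)$. Linear $h$ gives the exponential disutility.

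**Proposition 2** *Let $h$ be nondecreasing and Lipschitz.*

*i. If $h$ is convex, then for every fixed network satisfying Assumptions 1 and 2, the optimal value on admissible data is within $O(\log(N+1))$ of a convex function of $(x,\kappa,\lambda)$.*

*ii. If $h$ is not convex, there is an uncontrolled network with two job types in which, for large even $N$, the value at $(N/2,N/2)$ exceeds the values at both $(N,0)$ and $(0,N)$ by $\Omega(N)$. Even quasi-convexity then fails.*

*Proof of Proposition 2.* For (i), apply Theorem 1(i) and (iii) with $k=1$ and $F=Nh(C/N)$. The constant $L$ does not depend on $N$.

For (ii), choose $c_1<c_2$ with
$$\eta:=h\Big(\frac{c_1+c_2}2\Big)-\frac{h(c_1)+h(c_2)}2>0,$$
and put $p=e^{h(c_1)-h(c_2)}$. A job of type 1 costs $c_1$. A job of type 2 costs $c_2$ with probability $p$, and $c_2-(c_2-c_1)/\delta$ otherwise, where $0<\delta<1/2$.

The value at $(N,0)$ is $Nh(c_1)$. At $(0,N)$, the average cost exceeds $c_1$ only if fewer than $\delta N$ jobs have the low cost. This has probability at most $e^{NH(\delta)}p^{(1-\delta)N}$, where $H$ is the binary entropy. So the value is at most
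$$N\big(h(c_1)+H(\delta)-\delta\log p\big)+\log2 .$$
At $(N/2,N/2)$, no job has the low cost with probability $p^{N/2}$, so the value is at least $N(h(c_1)+\eta)$. Now take $\delta$ small. □

## 5. Tractability

### 5.1. The General Problem Is Hard

The linear program in Theorem 1 does not grow with the volumes, but it grows quickly with the horizon. Exact control of discrete networks is known to be hard (Papadimitriou and Tsitsiklis 1999). We show that hardness persists in the convex limit. Let $k^*$ denote the infimum of the attainable risk levels, which is the objective of Bandi and Loke.

THEOREM 2. *Consider networks with two queues, one station with unit service times, and binomial arrivals. The constraints are linear in the final age profile of one queue, with signed integer coefficients written in binary. At $k=1$, it is PSPACE-hard to distinguish $\widehat V(z)\le-1$ from $\widehat V(z)\ge0.3$. It is likewise PSPACE-hard to distinguish whether the data $Nz$ have $k^*=0$ for all large $N$, or $k^*\ge1$ for all large $N$.*

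*Proof of Theorem 2.* Take a quantified Boolean formula with $q$ variables and a matrix in conjunctive normal form. Deciding its truth is PSPACE-complete (Stockmeyer and Meyer 1973).

The first queue starts with $(3q+1)N$ jobs. Served jobs enter the second queue and stay there. Round $i=1,\dots,q$ has four periods. In the first three, the capacity is $N$ and the controller pushes $Nv_i$, $Np_i^0$ and $Np_i^1$ jobs. In the fourth, the capacity is zero, and at its end $Nw_i\sim\mathrm{Bin}(N,1/2)$ jobs arrive at the second queue. A last push has size $Nv_{q+1}$. The final age profile of the second queue records all these numbers. Consider the inequalities:

- $v_1\ge1$;
- $p_i^0+p_i^1\ge v_i$ if variable $i$ is existential, and $p_i^0\ge v_i$ and $p_i^1\ge v_i$ if it is universal;
- $v_{i+1}\ge p_i^0-w_i$ and $v_{i+1}\ge p_i^1-(1-w_i)$;
- for each clause, $v_{q+1}$ is at most the sum of its literals, read as $w_i$ or $1-w_i$.

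Put $M=q2^{q+3}$. For each inequality, let $g_j$ be $MN$ times its signed violation, minus $qN$. The data are linear in $N$.

*Suppose that the formula is true.* For Boolean $w$, start with $v_1=1$. If $v_i=1$, set both $p_i^0$ and $p_i^1$ to one at a universal variable. At an existential variable, set only the one on a true branch to one. If $v_i=0$, set both to zero. Put $v_{i+1}=p_i^{w_i}$. Whenever $v_i=1$ the remaining formula is true, so all inequalities hold.

For fractional $w$, take the expectation of this rule over independent Bernoulli$(w_i)$ inputs. The result is non-anticipative, and it satisfies the inequalities because they are linear. Rounding the pushes down violates each inequality by at most two jobs. Hence $F\le2M-qN$ surely. By Theorem 1(ii), $\widehat V(z)\le-q$, and $k^*=0$ for large $N$.

*Suppose that the formula is false.* Fix a policy and its random seed. Choose Boolean $w_i$ in turn, taking a false branch at a universal variable and a branch with the larger $p_i^{w_i}$ at an existential one. The remaining formula stays false.

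Let $\delta\ge0$ be the largest violation on this path. In both cases $p_i^{w_i}\ge(v_i-\delta)/2$, so
$$v_{i+1}+3\delta\ge\tfrac12(v_i+3\delta).$$
Also $v_1+3\delta\ge1$, and a false clause gives $v_{q+1}\le\delta$. Hence $\delta\ge2^{-q-2}$, and $F\ge qN$ on this path. The path has probability $2^{-qN}$, so $V(Nz)\ge qN(1-\log2)$ at $k=1$. Therefore $\widehat V(z)\ge0.3$.

By Corollary 1, risk level one is not attainable for large $N$. Since $\rho_k$ is nonincreasing in $k$, no smaller level is attainable either. □

### 5.2. Booking Appointments at a Many-Server Station

Theorem 2 uses many signed constraints. We now turn to ordinary holding costs at one station. Appointment scheduling has discrete convexity for a single server (Begen and Queyranne 2011). Theorem 1 provides a substitute for many servers.

An initially empty station has $\kappa\le N$ servers. Service is non-preemptive, with independent service times of an arbitrary common law on the positive integers. For each period $t=1,\dots,T$ we book $\lambda_t\in\{0,\dots,N\}$ patients. Each comes independently with probability $\pi_t$, and each booking earns $r_t\in[0,1]$. If $Q_t$ patients are left waiting in period $t$, the cost is $\sum_tc_tQ_t$, where $c_t\ge0$ and $\sum_tc_t\le1$. Let $V(\lambda)$ be its optimal entropic risk. All inputs are rational.

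THEOREM 3. *Let $k\ge T^5$ be an integer. A randomized algorithm, running in time polynomial in $T$, $k$ and the input length, returns a plan $\lambda$ whose objective $V(\lambda)-r\cdot\lambda$ exceeds the minimum in expectation by at most*
$$O\big(kT^3\log(NT+1)+T^7N/k^2\big).$$
*The implied constant is absolute.*

For fixed $T$ and $k$ of order $N^{1/3}$, the error is $O(N^{1/3}\log N)$. The risk term that a fluid model omits can have order $N^{2/3}$ in this case. The proof is in Appendix A.

## 6. Discussions and Conclusions

Under the exponential criterion, adaptive flow control with hard capacities is convex up to a bounded error. Bandi and Loke ask for an understanding of the prices of capacity and service level constraints. In the adaptive problem, these prices form a tree. For a tree attaining $\widehat V(z)$, the weighted mean of its stage-$t$ prices is minus a subgradient of $\widehat V$ in $\kappa_t$. The leaf weights $\omega_j$ play the same role for the targets $b_j$.

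Our results require discrete time, a finite horizon and full observation of job states. They do not cover an imposed first-come-first-served discipline across classes. The general construction is not an efficient algorithm in the horizon, and Theorem 2 rules out efficient evaluation unless P = PSPACE. We do not know whether the volume-independent error $\Delta$ can be made polynomial in $T$, nor whether Theorem 3 extends to small $k$.

## A. Proof of Theorem 3

We use two published algorithms.

- A submodular function on an explicitly described ring family of sets can be minimized in polynomial time from a value oracle (Schrijver 2000). In particular, this holds on a product of finite chains, in time polynomial in their total length.
- Let a convex function on a cube in $\mathbb R^T$ be evaluable to within $\eta$, and let $R_0$ be its Lipschitz constant times the diameter of the cube. A randomized algorithm finds a point of expected suboptimality $O(T\eta)$, with effort polynomial in $T$ and $R_0/\eta$ (Belloni et al. 2015).

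Steps 1 to 3 evaluate $V(\lambda)$. Step 4 optimizes it.

**Step 1: A recursion for the queue.** Give the $i$th patient to start service the $i$th entry of an independent sequence of service times. That start cannot precede the $i$th arrival. For $i>\kappa$, it also cannot precede the $(i-\kappa)$th earliest release of a server by the first $i-1$ patients. The non-idling rule starts the patient at the later of these two times. By induction it minimizes every start time, and hence every $Q_t$. So $V(\lambda)$ is the entropic risk under this rule.

For a service time $S$, let $g(s)=\mathbb P(S=s)$ and $\bar G(s)=\mathbb P(S>s)$. Let $A_\tau$ and $p_\tau$ be the numbers of arrivals and starts in period $\tau$. For $t\ge\tau$, let $\xi_{\tau t}$ be the sum of $\mathbf 1\{S>t-\tau\}-\bar G(t-\tau)$ over the patients who start in period $\tau$. Put
$$Y_t=\sum_{\tau\le t}\big(A_\tau\bar G(t-\tau)+\xi_{\tau t}\big).$$
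The number in service is $Z_t=\sum_{\tau\le t}\big(p_\tau\bar G(t-\tau)+\xi_{\tau t}\big)$. Substitute $p_\tau=A_\tau+Q_{\tau-1}-Q_\tau$, sum by parts, and use $Q_t=(Q_t+Z_t-\kappa)^+$. This gives the discrete form of the equation of Reed (2009):
$$Q_t=\Big(Y_t-\kappa+\sum_{\tau<t}g(t-\tau)Q_\tau\Big)^+. \tag{9}$$

Write $Q=\Phi(Y)$ and $f(Y)=c\cdot\Phi(Y)$. Replacing each positive part in (9) by either its argument or zero gives $2^T$ affine maps. By induction on $t$, each is at most $\Phi$ and has partial derivatives in $[0,1]$. At any given $Y$, one of them equals $\Phi$. Hence each $\Phi_t$ is 1-Lipschitz in $\ell_1$, and $f$ is the maximum of $2^T$ affine functions $f^\sigma$ with gradients $y^\sigma\in[0,1]^T$.

Define the fluid trajectory by $\bar Q_0=0$ and
$$\bar p_t=\min\Big\{\bar Q_{t-1}+\lambda_t\pi_t,\ \ \kappa-\sum_{\tau<t}\bar p_\tau\bar G(t-\tau)\Big\},\qquad\bar Q_t=\bar Q_{t-1}+\lambda_t\pi_t-\bar p_t .$$
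Then $0\le\bar p_t\le\kappa$. The same summation by parts gives $\bar Q=\Phi(\bar Y)$, where $\bar Y_t=\sum_{\tau\le t}\lambda_\tau\pi_\tau\bar G(t-\tau)$.

**Step 2: A quadratic formula.** Fix $y\in[0,1]^T$. The variable $y\cdot(Y-\bar Y)$ is a sum of one centered term for each booking and one for each start. Each term has range at most $T$. Let $\varphi'_\tau$ and $\varphi_\tau$ be their log moment generating functions at $1/k$, for a booking and a start in period $\tau$ respectively. Each lies in $[0,T^2/8k^2]$ by Hoeffding's lemma. Each equals the variance of its term divided by $2k^2$, up to $O(T^3/k^3)$.

Draw each service time when the service starts, and tilt the law of each term exponentially with parameter $1/k$. Writing $\tilde{\mathbb E}$ for the tilted expectation, the likelihood ratio gives
$$\mathbb E\,e^{y\cdot(Y-\bar Y)/k}=\exp\Big(\sum_\tau(\lambda_\tau\varphi'_\tau+\bar p_\tau\varphi_\tau)\Big)\ \tilde{\mathbb E}\,e^{D},\qquad D=\sum_\tau(p_\tau-\bar p_\tau)\varphi_\tau. \tag{10}$$

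Let $R$ be the largest absolute value among the at most $2T^2$ variables $A_\tau-\lambda_\tau\pi_\tau$ and $\xi_{\tau t}$. Then $\|Y-\bar Y\|_1\le2T^2R$. The Lipschitz bound on $\Phi$ gives $|p_\tau-\bar p_\tau|\le5T^2R$. So $|D|\le sR$, where $s=T^5/k^2\le1/k$.

Each of these variables $\zeta$ is a sum of at most $N$ independent terms of range at most one, whose number is known before they are drawn. Under the tilt, each term has mean $O(T/k)$. Hoeffding's lemma gives
$$\log\tilde{\mathbb E}\,e^{\pm s\zeta}\le N\big(O(sT/k)+s^2/8\big)=O(NT^6/k^3).$$
Using Jensen's inequality for the lower bound, we obtain
$$\big|\log\tilde{\mathbb E}\,e^D\big|\le\log\tilde{\mathbb E}\,e^{sR}\le\log(4T^2)+O(NT^6/k^3).$$

Let $y^\top\Gamma y$ be the sum over $\tau$ of $\lambda_\tau$ times the variance of a booking term and $\bar p_\tau$ times the variance of a start term. Combining (1), (10) and the last bound yields
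$$V(\lambda)=\max_\sigma\Big\{f^\sigma(\bar Y)+\frac{(y^\sigma)^\top\Gamma y^\sigma}{2k}\Big\}+O\big(kT+T^6N/k^2\big). \tag{11}$$

**Step 3: Supermodularity.** We first write $\Gamma=\sum_i\gamma_i\mu_i\mu_i^\top$ with at most $T^2$ terms, where $0\le\gamma_i\le N$ and $\mu_i\in[0,1]^T$.

The bookings of period $\tau$ contribute $\gamma=\lambda_\tau\pi_\tau(1-\pi_\tau)$ and $\mu(t)=\bar G(t-\tau)\mathbf 1\{t\ge\tau\}$. For the starts, and for $a\ge1$ with $\bar G(a)>0$, put
$$E_a=\mathbf 1\{S>a\}-\mathbf 1\{S>a-1\}\,\bar G(a)/\bar G(a-1).$$
These are martingale differences, hence uncorrelated. By telescoping,
$$\mathbf 1\{S>s\}-\bar G(s)=\sum_{a\le s}\frac{\bar G(s)}{\bar G(a)}E_a .$$
So each pair $(\tau,a)$ with $a\le T-\tau$ contributes $\gamma=\bar p_\tau\operatorname{Var}E_a$ and $\mu(t)=\mathbf 1\{t\ge\tau+a\}\,\bar G(t-\tau)/\bar G(a)$.

Define
$$\Psi(w)=f\Big(\bar Y+\sum_i\gamma_iw_i\mu_i\Big)-\frac k2\sum_i\gamma_iw_i^2 .$$
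Complete the square for each $f^\sigma$. The best choice is $w_i=\mu_i\cdot y^\sigma/k\in[0,T/k]$, and $\max\Psi$ equals the maximum in (11). Restricting each $w_i$ to the multiples of $k^{-2}$ in $[0,T/k]$ loses at most $T^2N/k^3$.

Say that a function $\psi$ has *increasing increments* if
$$\psi(Y+v+v')+\psi(Y)\ge\psi(Y+v)+\psi(Y+v')\qquad\text{for all }v,v'\ge0 .$$
Nondecreasing functions with this property include the nondecreasing affine functions. They are closed under nonnegative sums and under composition with the convex nondecreasing map $(\cdot)^+$. By (9), $f$ is such a function.

Since every $\gamma_i\mu_i$ is nonnegative and the quadratic term is separable, $\Psi$ is supermodular. Its maximum over the grid is thus a submodular minimization on at most $T^2$ chains of $Tk+1$ points each. We can therefore compute $V(\lambda)$ to within $O(kT+T^6N/k^2)$ in polynomial time.

**Step 4: Optimization.** The station is an instance of §2 with $n,d=O(T)$, $L=1$ and at most $NT$ jobs. By Theorem 1(i) and (iii), $V$ is within $O(kT^2\log(NT+1))$ of the convex function $\overline V$ at integral $\lambda$.

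Arrivals enter the queue, which lies in $\mathcal S^\circ$. By Lemma 4 and (4), the coefficient of $\lambda_t$ in every tree lies in $[-1,1]$. Hence $\overline V(\lambda)-r\cdot\lambda$ is convex and 2-Lipschitz in $\ell_1$ on $[0,N]^T$. Applying Step 3 at $\lfloor\lambda\rfloor$ evaluates this function to within
$$\eta=C\big(kT^2\log(NT+1)+T^6N/k^2\big),$$
for an absolute constant $C$. The ratio $NT/\eta$ is $O(k^2)$.

The algorithm of Belloni et al. now returns a point of expected suboptimality $O(T\eta)$. Rounding it down, and passing from $\overline V$ back to $V$, costs a further $O(\eta)$. □
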